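# Shared Trust Region Proximal Policy Optimization: Efficient Tabular Exploration by Clipping Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal policy optimization (PPO) restricts each update by clipping probability ratios, and many variants adjust the clipping range in order to explore better. However, it has been unclear how much exploration a clipping range can supply. We study this question for tabular policies in episodic Markov decision processes with unknown transitions, a single start state and a binary outcome reward. With Monte Carlo advantages, ranges that ignore the later part of the trajectory can need exponentially many episodes. To remove this obstacle, we propose Shared Trust Region PPO (STRPPO), in which the steps of an episode share one clipping budget. It maximizes the usual clipped objective exactly, updates only after failures, and uses no reward bonus, critic or transition model. With $S$ states, $A$ actions and $T$ episodes, its expected regret is $\tilde O(\sqrt{\bar D\,SAT})$, where $\bar D\ge1$ is a given bound on the KL divergence from the comparator to the initial policy. The bound holds for any sequence of reward functions fixed in advance, and its dependence on $S$, $A$ and $T$ is optimal up to logarithms. Every update stays within a prescribed trust region.

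## 1 Introduction

Policy gradient methods are among the main tools of model-free reinforcement learning. Their most widely used forms keep each new policy close to the old one. Trust region policy optimization [2] measures closeness by KL divergence, while PPO [3] clips the probability ratio of each sampled action.

Wang, He, Tan and Gan [1] argued that this constraint also governs exploration. A constant clipping range leaves little room for an unlikely action to grow, so a badly initialized policy may be trapped. Their method, TRGPPO, derives the range from a KL trust region at each state. They proposed clipping as an alternative to entropy and curiosity terms, and called for policy metrics that lead to efficient learning.

However, their exploration analysis concerns bandits. In a sequential task, a bad initial policy may reach the reward with probability exponentially small in the horizon. Widening the range of each unlikely action does not solve this problem. We show that, in tabular PPO with Monte Carlo advantages, no rule that ignores what happens after an action can solve it.

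We therefore propose STRPPO, which gives the whole episode one clipping budget and allocates it from the last step backwards. Rarely visited state-action pairs reserve most of the budget, so the actions that led to them are punished less after a failure. We prove that this change of range alone gives expected regret $\tilde O(\sqrt{\bar D\,SAT})$ in every finite layered task with outcome rewards. In a deterministic task whose optimal path has initial probability $p_0$, one can take $\bar D=1+\ln(1/p_0)$. Thus a bad initialization costs only a logarithm of $1/p_0$. At the same time, each update multiplies the probability of every trajectory by a factor between $1-\epsilon$ and $e^\epsilon$.

## 2 Related Work

Several methods modify the clipping mechanism. DAPO raises the upper range [4], BandPO extends the construction of [1] to $f$-divergences [5], and Qi et al. replace the ratio test by a divergence test [6]. GSPO clips a sequence-level ratio [7]. Huang et al. prove that a tabular PPO variant converges, assuming that every state-action pair is visited infinitely often [8]. Recent guarantees for PPO variants with log-linear policies are polynomial in a coverage coefficient of order $1/p_0$ [9]. These allow function approximation, which we do not.

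Policy optimization is known to explore efficiently when bonuses are added [10, 11]. For adversarial per-step rewards in $[0,1]$ and horizon $H$, model-based methods attain the minimax regret $\tilde\Theta(H\sqrt{SAT})$ [12, 13]. The closest work is by Levy et al. [14], whose model-free, critic-free algorithm has regret $\tilde O(H^{3/2}\sqrt{SAT})$ with high probability. In these units our bound is $\tilde O(H\sqrt{\bar D\,SAT})$ in expectation. It equals their rate for a uniform initial policy and is smaller when $\bar D\ll H$. Our contribution is this dependence on the initialization, and the fact that PPO attains it through its clipping ranges alone.

We use several earlier ideas. The state-by-state regret decomposition comes from [15]. Obtaining optimism by shrinking losses is related to implicit exploration [16] and to the contraction of uncertain transitions [17]. Estimating an inverse probability by a waiting time is the idea of geometric resampling [18]. Training on failures only was studied empirically in [19]. Our lower bound uses the classical combination lock; see [20].

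## 3 Preliminaries

The state space is a disjoint union of nonempty layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, with $S$ states in total. There are $A\ge2$ actions. After a pair $z=(s,a)$, the process moves to a state $s'$ of the next layer with unknown probability $P(s'|z)$. With the remaining probability, the episode ends. If episode $t$ ends at $z$, the learner receives an outcome $R_t\in\{0,1\}$ with mean $r_t(z)$. The functions $r_1,\dots,r_T$ are arbitrary but fixed in advance.

Let $J_t(\pi)$ be the success probability of policy $\pi$ in episode $t$. Let $\mu^\pi(y)$ be its probability of visiting a state or pair $y$. The learner plays policies $\pi_1,\dots,\pi_T$, where $\pi_1$ has full support. For a fixed comparator $\pi^*$, define

$$
\mathrm{Reg}_T(\pi^*)=\mathbb E\sum_{t=1}^T\big(J_t(\pi^*)-J_t(\pi_t)\big),\qquad
D(\pi^*)=\sum_{s,a}\mu^{\pi^*}(s,a)\ln\frac{\pi^*(a|s)}{\pi_1(a|s)} .
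$$

The quantity $D(\pi^*)$ is the KL divergence between the trajectory laws of $\pi^*$ and $\pi_1$. It is at most $H\ln A$ if $\pi_1$ is uniform.

An $H$-step task with per-step rewards in $[0,1]$ reduces to this model. The learner cuts its recorded episode at a uniformly random step and draws $R_t$ with mean equal to that step's reward. Then $J_t$ is the expected total reward divided by $H$.

## 4 The Exploration Behavior of Local Clipping

We first describe the PPO update and then identify the rules that cannot explore. Let episode $t$ visit the pairs $z_h=(s_h,a_h)$, and write $p_h=\pi_t(a_h|s_h)$. The clipped objective is

$$
\sum_h\min\left(\frac{\pi(a_h|s_h)}{p_h}\hat A_h,\ \operatorname{clip}\Big(\frac{\pi(a_h|s_h)}{p_h},l_h,u_h\Big)\hat A_h\right).\tag{1}
$$

We use the Monte Carlo advantage $\hat A_h$, equal to $R_t$ minus any baseline strictly between $0$ and $1$. The states of an episode are distinct. Following [1, Section 5.3], we let $\pi_{t+1}$ be the maximizer of (1) that minimizes $D_{\rm KL}(\pi_t(\cdot|s)\|\pi(\cdot|s))$ at every state. The next lemma is a special case of the solution derived there. All proofs are in Appendix A.

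**Lemma 1.** *Let $l_h=1-\epsilon_h(1-p_h)$ with $0\le\epsilon_h<1$, and let $u_h=1$. After a success the policy is unchanged. After a failure it changes only at the visited states, where*

$$
\pi_{t+1}(a|s_h)=\pi_t(a|s_h)\big(1+\epsilon_h(p_h-\mathbf 1\{a=a_h\})\big).\tag{2}
$$

Call a method **local** if, until its first success, its policy in layer $h$ is determined by its internal randomness and the first $h$ pairs of each earlier episode.

The tabular clipped objective separates over states, for any batch size. Hence PPO with Monte Carlo advantages is local whenever the ranges and baseline at $s$ depend only on the time, the outcomes, the policy at $s$ and the visits to $s$. This includes constant ranges, raised upper ranges, and the ranges of TRGPPO and BandPO with a predetermined radius. It does not include bootstrapped critics, shared parameters, or a radius tuned on the entire batch.

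**Example 1.** A combination lock has an unknown code $\sigma\in\{1,\dots,A\}^H$. The state records the layer and whether all actions so far agree with $\sigma$. Each episode lasts $H$ steps and succeeds exactly when all its actions agree with $\sigma$. There are $2H-1$ states.

**Theorem 1.** *For every local method and every $T$, there is a code $\sigma$ such that:*

*(i) the probability of any success in the first $T$ episodes is at most $TA^{-H}$;*

*(ii) if $T\le A^H/2$, the regret against the optimal policy is at least $T/2$.*

The theorem holds however the range depends on the action probability. To escape it, the range of an action must depend on where that action leads.

## 5 Method

### 5.1 Shared Trust Region PPO

The hyperparameters are a budget $\epsilon\in(0,1/4]$ and a block length $N\le T$. Put $L=100\ln T$ and $m=72L$. Divide the episodes into consecutive blocks of length $N$. Before episode $t$, define:

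- $i\in\{0,\dots,N-1\}$, the number of completed episodes in the current block;
- $\nu(z)$, the fraction of episodes of the previous block that visited $z$, with $\nu=0$ in the first block;
- the **age** $g_t(s)=t-t'$, where $t'$ is the last earlier episode that visited $s$, or $0$ if there is none;
- the **share** $x_t(z)=\min\{1,\,m/(i\nu(z))\}$, with $m/0=\infty$.

For the sampled episode, write $x_h=x_t(z_h)$. The clipping ranges are

$$
\omega_h=(1-x_h)\prod_{j>h}(1-x_j)^2,\qquad
\epsilon_h=\epsilon\,\omega_h\min\Big\{\frac{g_t(s_h)}{Np_h},\,x_h\Big\},\qquad
l_h=1-\epsilon_h(1-p_h),\qquad u_h=1.\tag{3}
$$

> **Algorithm 1 (STRPPO).** For $t=1,\dots,T$:
> 1. Sample one episode with $\pi_t$.
> 2. Compute the ranges (3) in one backward pass.
> 3. Obtain $\pi_{t+1}$ from the clipped objective (1), as in Lemma 1.
> 4. Update the ages and visit counts.

The algorithm stores $O(SA)$ numbers. Its ranges can be computed before the outcome is revealed. Three considerations lead to (3).

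First, an action that is seldom sampled needs a wider range when it is sampled. This is the principle of TRGPPO, extended from actions to states. The age estimates $1/\mu^{\pi_t}(s)$, so $g_t(s_h)/p_h$ estimates $1/\mu^{\pi_t}(z_h)$.

Second, each step reserves part of the budget left by the later steps, and rare pairs reserve more. A failure that passes through unfamiliar pairs therefore does little harm to the actions before them. This is a form of count-based optimism, and it acts entirely through the range.

Finally, the allocated amounts never exceed $\epsilon$ in total. Exploration is obtained by withholding parts of an update, so the trust region is never enlarged.

### 5.2 Exploration Behavior

We now state the main result.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Consider any task of Section 3 with $T\ge2SA$, and run STRPPO with $\epsilon\le cL^{-4}$.*

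*(i) For every comparator $\pi^*$,*

$$
\mathrm{Reg}_T(\pi^*)\le\Big(1+\frac{D(\pi^*)}{\epsilon}\Big)N+CL^2\,\frac{SAT}{N}.
$$

*(ii) Given $\bar D\ge1$, take $\epsilon=cL^{-4}$ and $N=\big\lceil L^{-1}\sqrt{SAT/\bar D}\,\big\rceil$. For every $\pi^*$ with $D(\pi^*)\le\bar D$,*

$$
\mathrm{Reg}_T(\pi^*)\le CL^3\sqrt{\bar D\,SAT}.
$$

No assumption is made on how often any state is reached. The horizon enters only through $S$ and $D(\pi^*)$. If the reward is stationary and an optimal policy has $D(\pi^*)\le\bar D$, then a uniformly chosen iterate is $\alpha$-optimal in expectation after $\tilde O(\bar D\,SA/\alpha^2)$ episodes.

The factor $\sqrt{SAT}$ cannot be improved. The standard contextual bandit lower bound $\Omega(\sqrt{SAT})$ [21, Chapter 18] applies to two-layer tasks, where a uniform initial policy has $D(\pi^*)\le2\ln A$. Thus conclusion (ii) is optimal up to logarithms when $\bar D\ge2\ln A$ is polylogarithmic. For long tasks with a uniform initial policy, it is a factor $\tilde O(\sqrt H)$ above the model-based minimax rate.

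**Example 2.** In Example 1, take $\pi_1$ uniform. Then $S<2H$ and $D(\pi^*)=H\ln A$. For every code, the average success probability of STRPPO exceeds $1/2$ within $\tilde O(H^2A)$ episodes. If the product over $j>h$ is deleted from (3), the method becomes local, and Theorem 1 shows that it needs more than $A^H/2$ episodes in the worst case.

The main difficulty in the proof is that ages are generated by a changing policy and are correlated with the values they multiply. Adding up the policy changes along an episode would lose a factor of $H$. We instead treat their sum as a martingale transform and use the shared budget to control the nonlinear remainder (Lemma 4).

### 5.3 Policy Divergence and Stability of Performance

We next show that the improved exploration is compatible with small updates.

**Theorem 3.** *Every update of STRPPO satisfies:*

*(i) $\sum_h\epsilon_h\le\epsilon$, and the probability of every trajectory is multiplied by a factor in $[1-\epsilon,e^\epsilon]$;*

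*(ii) $\sum_sD_{\rm KL}(\pi_t(\cdot|s)\|\pi_{t+1}(\cdot|s))\le\epsilon^2/4$.*

*Under the assumptions of Theorem 2, with probability at least $1-1/T$:*

*(iii) $|J_t(\pi_{t+1})-J_t(\pi_t)|\le CL^2\epsilon/N$ for all $t\le T$.*

Conclusion (ii) bounds the sum of the divergences over all states, and hence also their maximum. With the parameters of Theorem 2(ii), conclusion (iii) says that no single update changes performance by more than $O(\sqrt{\bar D/(SAT)})$.

## 6 Conclusion

For tabular PPO with outcome rewards, the clipping range can decide between exponential and polynomial sample complexity. Local ranges fail on a combination lock. One budget shared along the trajectory gives regret with optimal dependence on the numbers of states, actions and episodes, up to logarithms. This establishes, in the tabular setting, the proposal of [1] that the policy constraint can itself drive exploration.

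Our analysis uses exact maximization, one episode per update and the upper range $u_h=1$. The regret bound is in expectation, the constants are not optimized, and we report no experiments. Extending the guarantee to policies with shared parameters remains open.

## A Theorem Proof

### A.1 Theorems in Section 4

**Proof of Lemma 1.** The terms of (1) can be maximized separately. Write $\varrho=\pi(a_h|s_h)/p_h$. If $\hat A_h>0$, the term is $\hat A_h\min(\varrho,1)$, which $\pi_t$ already maximizes.

If $\hat A_h<0$, the term is $\hat A_h\max(\varrho,l_h)$, which is maximal exactly when $\varrho\le l_h$. For fixed $\varrho$, the log-sum inequality shows that the divergence is smallest when the other actions are rescaled by a common factor. The resulting divergence decreases in $\varrho$ on $(0,1]$. So $\varrho=l_h$, and the common factor is $(1-p_hl_h)/(1-p_h)=1+\epsilon_hp_h$. ∎

**Proof of Theorem 1.** Run the method on the lock with code $\sigma$, but report every episode as a failure. Fix $t$. Let $Q_h(\sigma)$ be the probability that the first $h$ actions of episode $t$ equal $\sigma_1,\dots,\sigma_h$, with $Q_0=1$.

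By locality, the joint law of the first $h$ pairs of all episodes depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{h-1}$. Hence $\sum_{\sigma_h}Q_h(\sigma)=Q_{h-1}(\sigma)$, and so $\sum_\sigma Q_H(\sigma)=1$.

This run can be coupled to agree with the true run until the first success. A union bound over $t$ shows that the probability of a success within $T$ episodes, averaged over $\sigma$, is at most $TA^{-H}$. This proves (i). If $T\le A^H/2$, the expected number of successes for that code is at most $T/2$, which proves (ii). ∎

### A.2 Theorems in Section 5

We repeatedly use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$.

**Proof of Theorem 3(i) and (ii).** By (3),

$$
\sum_h\epsilon_h\le\epsilon\sum_hx_h\prod_{j>h}(1-x_j)=\epsilon\Big(1-\prod_h(1-x_h)\Big)\le\epsilon .
$$

All probability ratios in layer $h$ lie in $[1-\epsilon_h,1+\epsilon_h]$, which gives (i). By (2), the divergence at $s_h$ is at most $\epsilon_h^2p_h(1-p_h)$, which gives (ii). ∎

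**Notation.** From now on we make the assumptions of Theorem 2. Put $\eta=\epsilon/N$, $\beta=T^{-40}$ and $\mu_t=\mu^{\pi_t}$, and note that $e^{-L}=T^{-100}$. The letter $C$ denotes absolute constants that may change from line to line. Until the final choice of parameters they do not depend on $c$, which is chosen sufficiently small. We write $\mathbb E_t$ for expectation given the history before episode $t$.

A **node** is a state, a pair, or a failure symbol $\bot$. There are at most $2SA\le T$ nodes, and $H\le T$. Let

$$
c_k(z)=\Big(1-\sum_{s'}P(s'|z)\Big)(1-r_k(z))
$$

be the probability that episode $k$ fails immediately after $z$. Given $k$ and a function $\varphi$ from pairs to $[0,1]$, assign weights to the edges between nodes as follows:

$$
s\to(s,a):\ \pi_t(a|s)\varphi(s,a),\qquad z\to s':\ P(s'|z),\qquad z\to\bot:\ c_k(z).
$$

Let $G_t(y,w)\in[0,1]$ be the sum, over paths from $y$ to $w$, of the product of their edge weights, with $G_t(y,y)=1$. Counting only the paths through $s$ gives

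$$
G_t(y,s)\,G_t(s,w)\le G_t(y,w).\tag{4}
$$

When $\varphi\equiv1$, we have $G_t(s_1,w)=\mu_t(w)$ for $w\ne\bot$, and $G_t(s_1,\bot)=1-J_k(\pi_t)$.

Call episode $t$ **regular** if the following hold for every state or pair $y$.

- **(a)** For all episodes $t'\in[t-2N,t]$, the ratio $(\mu_{t'}(y)+1/N)/(\mu_t(y)+1/N)$ lies in $[1/2,2]$.
- **(b)** For every interval $I\subseteq[1,t-1]$, the number $n_I$ of visits to $y$ and the sum $M_I=\sum_{t'\in I}\mu_{t'}(y)$ satisfy $n_I\le2M_I+L$ and $M_I\le2n_I+2L$.

Regularity is determined before the episode begins.

**Lemma 2.** *Let $t$ be regular.*

*(i) Outside the first block, if $i\ge1$, then $\mu_t(z)x_t(z)\le5m/i$ for all $z$.*

*(ii) If $z=(s,a)$ has $N\nu(z)>m$, then $\mu_t(z)\ge\nu(z)/8\ge9L/N$ and $g_t(s)\mu_t(s)\le9L$.*

*(iii) Put $b(s)=g_t(s)$ if $x_t(s,a)<1$ for some $a$, and $b(s)=0$ otherwise. Then $b(s)\mu_t(s)\le9L$ for all $s$, and $\epsilon_hp_h=\eta\,b(s_h)\,\omega_h$ for all $h$.*

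**Proof.** In the first block, $\nu=0$ and $x_t=1$, so there is nothing to prove. Otherwise, (a) and (b) applied to the previous block give

$$
N\nu(z)\le4N\mu_t(z)+L+2,\qquad N\mu_t(z)\le4N\nu(z)+4L+1.
$$

The second inequality gives (i), because $x_t\nu\le m/i$ and $4L+1\le m$. The first gives $\mu_t(z)\ge\nu(z)/8$ when $N\nu(z)>m$.

In that case $s$ was visited in the previous block. By (a), each of the $g_t(s)-1$ episodes since its last visit had $\mu_{t'}(s)\ge\mu_t(s)/4$. None visited $s$, so (b) gives $(g_t(s)-1)\mu_t(s)/4\le2L$. This proves (ii).

If $x_t(z)<1$, then (ii) applies, and

$$
\frac{g_t(s)}{N\pi_t(a|s)}\le\frac{9L}{N\mu_t(z)}\le\frac{m}{N\nu(z)}\le x_t(z).
$$

So the minimum in (3) equals its first argument. If $x_h=1$, then $\epsilon_h=\omega_h=0$. This proves (iii). ∎

We need a bound on martingale transforms, in the spirit of [22], that does not depend on the number of steps.

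**Lemma 3.** *Let $X_0,\dots,X_n$ be a supermartingale with values in $[0,1]$. Let $\kappa_j\in[0,e^{2L}]$ be predictable. With probability at least $1-11Le^{-L}$,*

$$
\Big|\sum_j\kappa_j(X_j-X_{j-1})\Big|\le CL\Big(\max_j\kappa_j\max(X_{j-1},X_j)+e^{-L}\Big).
$$

**Proof.** Put $Y_j=X_j+e^{-3L}$ and $\rho_j=Y_j/Y_{j-1}-1$. Then $\rho_j>-1$, its conditional mean is nonpositive, and

$$
\prod_j(1+\rho_j)=Y_n/Y_0\ge e^{-3L}/2.\tag{5}
$$

For predictable $\theta_j\in[0,1]$, Markov's inequality gives $\prod_j(1+\theta_j\rho_j)\le e^L$ except with probability $e^{-L}$.

For each $\lambda\in\{2^\ell e^{-L}:\ell=0,\dots,\lfloor5L\rfloor\}$, let $\theta_j^\lambda=\kappa_jY_{j-1}/\lambda$ if this is at most $1$, and $0$ otherwise. Apply the product bound to the sequences $1/2$, $\theta^\lambda/2$ and $1-\theta^\lambda/2$. There are at most $11L$ of them. Assume that all these bounds hold.

We have $(1+\rho/2)^2/(1+\rho)\ge1+\min(\rho^2,1)/8$. The bound for the sequence $1/2$ and (5) therefore give

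$$
\sum_j\min(\rho_j^2,1)\le CL.
$$

Let $\lambda$ be the smallest grid value that is at least $\max_j\kappa_j\max(Y_{j-1},Y_j)$. Write $\theta=\theta^\lambda$. Then $\theta_j\rho_j=\kappa_j(X_j-X_{j-1})/\lambda$ and $|\theta_j\rho_j|\le\min(|\rho_j|,1)$. Moreover,

$$
1-\frac{\theta_j\rho_j}2\le\frac{1+(1-\theta_j/2)\rho_j}{1+\rho_j}.
$$

By (5), both products $\prod_j(1\pm\theta_j\rho_j/2)$ are at most $2e^{4L}$. Taking logarithms gives $|\sum_j\theta_j\rho_j|\le CL$. Multiplying by $\lambda$ proves the lemma. ∎

The next lemma controls the effect of one update on any path sum.

**Lemma 4.** *Let $t$ be regular. Let $\varphi$ be determined before episode $t$, with $(1-x_t)^2\le\varphi\le1$. Define $G_t$ and $G_{t+1}$ with the same $\varphi$ and $c_k$.*

*(i) For all nodes $y,w$,*

$$
\mathbb E_t|G_{t+1}(y,w)-G_t(y,w)|\le C\eta L^4\big(G_t(y,w)+\beta\big).
$$

*(ii) If $\varphi\equiv1$, then with conditional probability at least $1-\beta$, all nodes $w$ satisfy $|G_{t+1}(s_1,w)-G_t(s_1,w)|\le C\eta L^2$.*

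**Proof.** Fix $y$, and write $G=G_t$ and $G'=G_{t+1}$. For $z=(s,a)$, put

$$
V_w(z)=\max\{G(s,w),\ \varphi(z)G(z,w)\},\qquad
\Lambda(w)=\beta+\max_h\,b(s_h)\,G(y,s_h)\,V_w(z_h).
$$

Let $\Delta_h(w)=\varphi(z_h)G(z_h,w)-G(s_h,w)$ if $s_h\ne w$, and $\Delta_h(w)=0$ otherwise. Then $p_h|\Delta_h(w)|\le G(s_h,w)$.

If $W$ and $W'$ are the matrices of edge weights, then $G=(I-W)^{-1}$ and $G'-G=G'(W'-W)G$. After a failure, (2) therefore gives

$$
G'(y,w)-G(y,w)=-\sum_hG'(y,s_h)\,\epsilon_hp_h\,\Delta_h(w).\tag{6}
$$

After a success the difference is zero. In both cases its absolute value is at most $\epsilon$.

*Step 1: the linear part.* Replace $G'$ by $G$ in the sum in (6). By Lemma 2(iii), the sum becomes $\eta\sum_h\omega_h\zeta_h$, where $\zeta_h=b(s_h)G(y,s_h)\Delta_h(w)$. The numbers $\omega_h\in[0,1]$ are nondecreasing in $h$. With $\omega_0=0$,

$$
\sum_h\omega_h\zeta_h=\sum_j(\omega_j-\omega_{j-1})\sum_{h\ge j}\zeta_h.\tag{7}
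$$

Fix $j$, and put $\Phi_h=\prod_{j\le h'<h}\varphi(z_{h'})$. Consider the process that runs along $s_j,z_j,s_{j+1},\dots$ with value $\Phi_hG(s_h,w)$ at $s_h$ and value $\Phi_{h+1}G(z_h,w)$ at $z_h$. Set it to zero once the episode has ended. By the definition of $G$, it is a supermartingale in $[0,1]$.

Apply Lemma 3 with multiplier $b(s_h)G(y,s_h)/\Phi_h$ on the move from $s_h$ to $z_h$, provided that $s_h\ne w$ and $\Phi_h\ge e^{-L}$. Use multiplier zero on all other moves. These multipliers are predictable and at most $Te^L\le e^{2L}$. Let $\mathcal E$ be the event that Lemma 3 holds for all $j$ and $w$. Its complement has probability at most $11LT^2e^{-L}\le\beta/T$.

Suppose $\omega_j\ge e^{-L/2}$. The assumption on $\varphi$ gives $\Phi_h\ge\omega_j^2\ge e^{-L}$ for all $h\ge j$. So on $\mathcal E$ we have $|\sum_{h\ge j}\zeta_h|\le CL\Lambda(w)$. The remaining indices $j$ contribute at most $T^2e^{-L/2}\le\beta$ to (7). Hence on $\mathcal E$ the linear part is at most $C\eta L\Lambda(w)$ in absolute value, for every $w$.

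*Step 2: the remainder.* Let $\Gamma=\max_w|G'(y,w)-G(y,w)|/\Lambda(w)$. By (4), $\Lambda(s_h)G(s_h,w)\le\Lambda(w)$. The difference between (6) and its linear part is therefore at most

$$
\sum_h\Gamma\Lambda(s_h)\,\epsilon_h\,G(s_h,w)\le\epsilon\,\Gamma\Lambda(w),
$$

by Theorem 3(i). On $\mathcal E$ we obtain $\Gamma\le C\eta L+\epsilon\Gamma$, so

$$
|G'(y,w)-G(y,w)|\le C\eta L\,\Lambda(w)\quad\text{for all }w.\tag{8}
$$

If $y=s_1$ and $\varphi\equiv1$, Lemma 2(iii) gives $\Lambda(w)\le9L+\beta$. This proves (ii).

*Step 3: the mean of $\Lambda(w)$.* For $\lambda>0$, let $U$ be the set of pairs $z=(s,a)$ with $b(s)G(y,s)V_w(z)\ge\lambda$. Let $e(z)$ be the probability that an episode continuing from $z$ makes no later visit to $U$. Decompose according to the last visit to $U$, and use $b(s)\mu_t(s)\le9L$:

$$
\Pr(\text{episode }t\text{ visits }U)=\sum_{z\in U}\mu_t(s)\pi_t(a|s)e(z)
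\le\frac{9L}\lambda\sum_{z\in U}G(y,s)\pi_t(a|s)V_w(z)e(z).
$$

Now consider an auxiliary episode started at $y$. Let $X$ be the supermartingale of Step 1 for this episode, with the factors $\varphi$ accumulated after $y$, so that $X_0=G(y,w)$. The last sum is the mean of $\Phi_hV_w(z_h)$ at the auxiliary episode's last visit to $U$, taken as zero if there is none. It is thus at most $\mathbb E\max X$. The maximal inequality gives

$$
\mathbb E\max X\le\beta+\int_\beta^1\frac{G(y,w)}{\lambda'}\,d\lambda'\le\beta+L\,G(y,w).
$$

Since $\Lambda(w)-\beta\le T$, integrating over $\lambda\in[\beta,T]$ yields $\mathbb E_t\Lambda(w)\le CL^3(G(y,w)+\beta)$. Combine this with (8). The complement of $\mathcal E$ contributes at most $\epsilon\beta/T\le\eta\beta$. This proves (i). ∎

**Lemma 5.** *With probability at least $1-2T\beta$, all episodes $t\le T$ are regular and the event of Lemma 4(ii), with $k=t$, holds at each of them.*

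**Proof.** Let $\xi_t\in[0,1]$ be adapted, with conditional means $\bar\xi_t$. The processes $\exp\sum(\xi_t-2\bar\xi_t)$ and $\exp\sum(\bar\xi_t/2-\xi_t)$ are supermartingales. So on a fixed interval, each of the inequalities

$$
\sum\xi_t\le2\sum\bar\xi_t+L,\qquad\sum\bar\xi_t\le2\sum\xi_t+2L\tag{9}
$$

fails with probability at most $e^{-L}$. Applied to visit indicators, this gives (b) for all nodes and intervals, except with probability $2T^3e^{-L}$.

For (a), take $C$ from Lemma 4 and define

$$
\xi_t(y)=\mathbf 1\{t\text{ regular}\}\,\frac{\min\{|\mu_{t+1}(y)-\mu_t(y)|,\ C\eta L^2\}}{\mu_t(y)+1/N}.
$$

For small $c$, we have $\xi_t(y)\le C\epsilon L^2\le1/(20L)$. Lemma 4(i) gives $\mathbb E_t\xi_t(y)\le C\eta L^4\le1/(20N)$. Apply (9) to $20L\xi_t(y)$. Except with probability $T^3e^{-L}$, every sum of $\xi_t(y)$ over at most $2N$ consecutive episodes is at most $1/4$.

Except with probability $T\beta$, the event of Lemma 4(ii) holds at every regular episode. The truncation in $\xi_t(y)$ is then inactive.

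Assume all these events. Episode $1$ is regular. If episodes $1,\dots,t$ are regular, then over any at most $2N$ updates ending with update $t$, the quantity $\mu(y)+1/N$ changes by a factor in $[3/4,e^{1/4}]$. So episode $t+1$ is regular. ∎

**Proof of Theorem 3(iii).** Apply Lemma 5 with $w=\bot$. ∎

Let $\Omega$ be the event that all episodes are regular. For an episode $k$, let $t_0$ be the first episode of its block. Write $\mathbb E^\circ=\mathbb E_{t_0}$ and $p^\circ=\mathbb E^\circ\mathbf 1_{\Omega^c}$. The shares $x_k$ are determined before episode $t_0$, and $x_k\le x_t$ for $t_0\le t\le k$. Hence Lemma 4 applies with $\varphi=(1-x_k)^2$ at every regular $t$ in this range.

We now show that the age is an almost unbiased inverse probability, even when multiplied by a changing value.

**Lemma 6.** *Define $G_t$ with $\varphi=(1-x_k)^2$ and $c_k$. Fix a node $y$ and put $f_t=G_t(y,\bot)$. If a state $s$ has $\underline x=\min_ax_k(s,a)<1$, then*

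$$
\big|\mathbb E^\circ[(g_k(s)\mu_k(s)-1)f_k]\big|\le\frac{\underline x}4\,\mathbb E^\circ f_k+C(\beta+T^2p^\circ).
$$

**Proof.** If $t_0$ is not regular, then $p^\circ=1$ and the claim is trivial. Otherwise, write $g_t=g_t(s)$, $d_t=\mu_t(s)$ and $d=d_{t_0}$. Apply Lemma 2(ii) to the action attaining $\underline x$. It gives

$$
d\ge\frac{9L}{(k-t_0)\underline x}\ge\frac{9L}{N\underline x}.\tag{10}
$$

For regular $t\in[t_0,k]$, the same lemma and (a) give $g_td_t\le9L$ and $d/4\le d_t\le3d$.

Define

$$
M_t=(g_td_t-1)(1-d_t)^{k-t}f_t,\qquad
\tilde M_{t+1}=(g_{t+1}d_t-1)(1-d_t)^{k-t-1}f_t.
$$

We have $\mathbb E_tg_{t+1}=1+(1-d_t)g_t$, so $\mathbb E_t\tilde M_{t+1}=M_t$. Consequently,

$$
|\mathbb E^\circ M_k|\le|M_{t_0}|+\sum_{t=t_0}^{k-1}\mathbb E^\circ|M_{t+1}-\tilde M_{t+1}|.
$$

By (10), $|M_{t_0}|\le9Le^{-9L}\le\beta$.

Put $j=k-t-1$ and $\psi(u)=(g_{t+1}u-1)(1-u)^j$. On $\Omega$, for $u$ between $d_t$ and $d_{t+1}$, both $|\psi(u)|$ and $d\,|\psi'(u)|$ are at most $CLe^{-jd/8}$. Hence on $\Omega$,

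$$
|M_{t+1}-\tilde M_{t+1}|\le CLe^{-jd/8}\Big(|f_{t+1}-f_t|+f_t\frac{|d_{t+1}-d_t|}d\Big).
$$

Off $\Omega$, the left side is at most $2T$. Let $F=\max_{t_0\le t\le k}\mathbb E^\circ f_t$. Bound $\mathbf 1_\Omega$ by the indicator that $t$ is regular, apply Lemma 4(i) to $f_t$ and $d_t$, and sum over $t$. This gives

$$
|\mathbb E^\circ M_k|\le\beta+\frac{C\eta L^5}d(F+\beta)+2T^2p^\circ.
$$

By (10), the coefficient $C\eta L^5/d$ is at most $C\epsilon L^4\underline x\le\underline x/8$ for small $c$.

Finally, summing Lemma 4(i) over at most $N$ updates gives

$$
F\le\mathbb E^\circ f_k+C\epsilon L^4(F+\beta)+Np^\circ.
$$

For small $c$, this implies $F\le2\mathbb E^\circ f_k+\beta+2Np^\circ$. Substitution proves the lemma. ∎

**Proof of Theorem 2.** Fix an episode $k$, write $x=x_k$, and use $G_k$ as in Lemma 6. Put $v(s)=G_k(s,\bot)$ and $q(z)=G_k(z,\bot)$. Then

$$
v(s)=\sum_a\pi_k(a|s)(1-x(s,a))^2q(s,a),\qquad q(z)=c_k(z)+\sum_{s'}P(s'|z)v(s').\tag{11}
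$$

We first prove that, for every pair $(s,a^*)$,

$$
\mathbb E^\circ\ln\frac{\pi_{k+1}(a^*|s)}{\pi_k(a^*|s)}\ge\eta\,\mathbb E^\circ[v(s)-q(s,a^*)]-C\eta(\beta+T^2p^\circ).\tag{12}
$$

Let $\underline x=\min_ax(s,a)$. If $\underline x=1$, the policy at $s$ is unchanged and $v(s)=0$, so (12) holds.

Suppose $\underline x<1$. The logarithm in (12) is zero unless the episode fails and $s_h=s$ for some $h$. In that case, (2) and $\epsilon_h\le x_h/4$ bound it below by

$$
\epsilon_h\big[(1-x_h/4)\,p_h-(1+x_h/4)\,\mathbf 1\{a_h=a^*\}\big].
$$

If $k$ is regular, Lemma 2(iii) and the Markov property give, for $z=(s,a)$ in layer $h$,

$$
\mathbb E_k\big[\mathbf 1\{z_h=z,\ R_k=0\}\,\epsilon_h\big]=\eta\,g_k(s)\mu_k(s)\,(1-x(z))\,q(z).
$$

For $x\in[\underline x,1]$, we have

$$
(1-x)(1-x/4)\ge(1+\underline x/2)(1-x)^2,\qquad(1-x)(1+x/4)\le1-\underline x/2.
$$

Therefore, for regular $k$,

$$
\mathbb E_k\ln\frac{\pi_{k+1}(a^*|s)}{\pi_k(a^*|s)}\ge\eta\,g_k(s)\mu_k(s)\big[(1+\underline x/2)v(s)-(1-\underline x/2)q(s,a^*)\big].
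$$

For irregular $k$, the same inequality holds after subtracting $4\eta T$ from the right side, since the logarithm is at least $-2\epsilon$. Take $\mathbb E^\circ$, and apply Lemma 6 with $y=s$ and with $y=(s,a^*)$. Since

$$
(1+\underline x/2)(1-\underline x/4)\ge1\ge(1-\underline x/2)(1+\underline x/4),
$$

we obtain (12).

Next, we sum (12) along the comparator. Flow conservation and (11) give

$$
\sum_{s,a}\mu^{\pi^*}(s,a)\big[v(s)-q(s,a)\big]=v(s_1)-\big(1-J_k(\pi^*)\big).
$$

Also,

$$
v(s_1)=\mathbb E_k\Big[(1-R_k)\prod_h(1-x_h)^2\Big]\ge1-J_k(\pi_k)-e_k,\qquad
e_k=\min\Big\{1,\ 2\sum_z\mu_k(z)x_k(z)\Big\}.
$$

Multiply (12) by $\mu^{\pi^*}(s,a^*)$, take expectations, and sum over all pairs and all $k$. The left side telescopes. It equals $D(\pi^*)$ minus the expected divergence from $\pi^*$ to $\pi_{T+1}$, so it is at most $D(\pi^*)$. Since $\sum_z\mu^{\pi^*}(z)\le T$ and $\mathbb Ep^\circ\le2T\beta$, we get

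$$
\mathrm{Reg}_T(\pi^*)\le\frac{D(\pi^*)}\eta+\mathbb E\sum_ke_k+CT^5\beta.
$$

The first block contributes at most $N$ to $\sum_ke_k$. On $\Omega$, Lemma 2(i) shows that each later block contributes at most

$$
1+\sum_{i=1}^{N-1}\frac{10mSA}i\le CL^2SA.
$$

There are at most $T/N$ later blocks, and $\Omega^c$ contributes at most $2T^2\beta$. This proves (i).

Substituting the parameters of (ii) gives the bound $CL^3\sqrt{\bar D\,SAT}+CL^4\bar D$. If $L^2\bar D\le SAT$, the second term is absorbed by the first. Otherwise $L^3\sqrt{\bar D\,SAT}\ge T$, and (ii) follows from $\mathrm{Reg}_T(\pi^*)\le T$. ∎
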